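# THE PRICE OF SEPARATING PHASE I FROM PHASE II

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much work a method for $\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\}$ saves by evaluating the cost at infeasible points. The problem is posed on a ball of arbitrary dimension and all functions are smooth. The constraints are convex, with Slater margin $\sigma$ and an error bound of order $p\ge2$. An exactly feasible $\epsilon$-solution is required.

Let $T$ be the classical bound on the number of evaluations in Phase I alone, and let $\sigma$ be so small that $T\ge\epsilon^{-2-p/2}$. Then the best combined method needs order $T$ evaluations. The best method that evaluates the cost only at feasible points needs order $\epsilon^{-1/p}T$ for convex costs, and order $\epsilon^{-1}T$ to find a nearly stationary point of a nonconvex cost. We find the exact order for every intermediate amount of infeasibility.

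For strongly convex costs with bounded multipliers, and without an error bound, the gap is exponential: $O(\log(1/\sigma))$ against $\Omega(\sigma^{-1/2})$ at a fixed small $\epsilon$. The lower bounds hold for randomized methods, even from a strictly feasible start.

## I. Introduction

In engineering design a feasible point is often hard to find, and the traditional remedy is a separate run, Phase I, which looks only at the constraints. Polak, Trahan and Mayne [1] argued that this is wasteful. They built convergent methods of feasible directions in which the cost guides the search while the iterates are still infeasible. Their evidence for greater efficiency was an example, solved in 43 iterations instead of 53.

Linear rates are known for methods of this family [2,3], and [4] gives a recent variant for nonconvex problems. There are also sharp complexity bounds for convex problems when all functions may be evaluated anywhere [5,6]. To our knowledge, none of this work shows that anything is lost by a method that never evaluates the cost at an infeasible point. There are reasons for doubt. Polyak's switching method [7] is of this kind, and its variants are optimal for nonsmooth convex problems. Moreover, one can restore feasibility before each evaluation of the cost, and hope that warm starts make every restoration after the first one cheap.

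We show that this hope is unfounded, and we compute the loss. Say that a method has *tolerance* $t$ if it sees the cost only where the constraints are violated by at most $t$. Separate phases correspond to $t=0$. Consider smooth problems with convex constraints, Slater margin $\sigma$ and an error bound of order $p$. Let $T(s)$ be the classical bound [8] on the work of bringing the constraints to within $s$ of their target level. When $T(\sigma)\ge\epsilon^{-2-p/2}$, we prove that the optimal number of evaluations has order

$$T(\sigma)+Q\,T(\sigma+t).$$

Here $Q=K$ for nonconvex costs and $Q=K^{2/p}$ for convex costs, where $K$ is the number of cost evaluations needed when the feasible set is known. Thus a combined method pays for Phase I once. With a nonconvex cost, separation makes one pay for it at every step. With a convex cost, part of this work can be shared among the steps, and the exponent $2/p$ says exactly how much. A second, simpler theorem gives an exponential gap for strongly convex costs with bounded multipliers.

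Our algorithms use accelerated methods [9,10], restarts [8] and inexact proximal steps [11]. The idea of postponing the return to the feasible set until the end comes from [12,13]. The sharing of restoration work appears to be new, although its binary schedule is familiar from data structures [14]. The lower bounds adapt the hard costs of [15,16] and the random rotations of [16,17]. Interlocking chains whose lengths multiply occur in [18,19], where every method pays the product. In our construction only methods of small tolerance pay it.

## II. An Evaluation Model

We consider problems of the form

$$\min\{f^0(z)\mid z\in B,\ f^j(z)\le0,\ j=1,2,\dots,m\}\tag{1}$$

where $B$ is the Euclidean unit ball of $\mathbb R^n$. Following [1], let

$$\psi(z)\triangleq\max_{1\le j\le m}f^j(z),\qquad \psi_0(z)\triangleq\max\{0,\psi(z)\},\qquad F\triangleq\{z\in B\mid\psi(z)\le0\}.$$

Fix $p\ge2$ and $\Gamma\ge30$, and let $\sigma\in(0,1]$.

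**Assumption 1.** The gradients of $f^0,\dots,f^m$ are 1-Lipschitz, the functions $f^1,\dots,f^m$ are convex, and $\|\nabla f^0\|\le1$ on $B$. □

**Assumption 2.** The set $S\triangleq\{z\in B\mid\psi(z)\le-\sigma\}$ is not empty. □

**Assumption 3.** For all $z\in B$, $\ \operatorname{dist}(z,S)\le\Gamma(\sigma+\psi_0(z))^{1/p}$. □

Assumption 2 implies the positive linear independence hypothesis of [1]. Assumption 3 is a Hölder error bound. Small margins arise, for example, when a specification $g(z)\le0$ with no interior is relaxed to $g(z)\le\sigma$. We write $\phi\triangleq\psi+\sigma$, so that, within $B$, $S=\{\phi\le0\}$ and $F=\{\phi\le\sigma\}$.

We treat two cases. In the *convex case*, $f^0$ is convex, and a solution is a point $z\in F$ with $f^0(z)\le\min_Ff^0+\epsilon$. In the *nonconvex case*, $f^0$ need not be convex, and a solution is a point $z\in F$ with $\theta(z)\ge-\epsilon$, where $\theta$ is the optimality function

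$$\theta(z)\triangleq\min_{u\in F}\{\langle\nabla f^0(z),u-z\rangle+\tfrac12\|u-z\|^2\}.\tag2$$

**Method Model**

*Data:* $n$, $m$, $\epsilon$, the constants of the problem class, and a tolerance $t\in[0,\infty]$.

*Step 1:* Choose $z\in B$, using all earlier replies and, if desired, random numbers.

*Step 2:* Receive $f^j(z)$ and $\nabla f^j(z)$ for $j=1,\dots,m$. If $\psi(z)\le t$, also receive $f^0(z)$ and $\nabla f^0(z)$.

*Step 3:* Either return a point of $B$ and stop, or go to Step 1. □

Each pass through Step 2 is one *evaluation*. All other computation is free. Let $N(t)$ be the least integer such that, for every $n$ and $m$, some method of tolerance $t$ uses at most $N(t)$ evaluations and returns a solution with probability at least $1/2$ on every problem of the class.

A Phase I that ignores the cost, followed by any feasible method, has tolerance $0$. So does any method that restores feasibility before evaluating the cost. The algorithms of [1], with trial points kept in $B$, have tolerance $\psi_0(z_0)$ if their step size rule tests feasibility first.

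For $0<s\le1$, let

$$T(s)\triangleq\begin{cases}s^{1/p-1/2}&\text{if }p>2,\\ 1+\ln(1/s)&\text{if }p=2,\end{cases}\qquad Q\triangleq\begin{cases}\epsilon^{-1/p}&\text{in the convex case,}\\ \epsilon^{-1}&\text{in the nonconvex case.}\end{cases}\tag3$$

Set $T(s)=1$ for $s>1$. Note that $T(s)\le2s^{-1/2}$ on $(0,1]$. The positive constants $c$, $C$, $\epsilon_0$, and those in $O(\cdot)$, depend only on $p$ and $\Gamma$.

## III. Restoration Procedures for Phase I-Phase II Methods

Our basic tool is the accelerated method for minimax problems [9, Sec. 2.3], in the form of [10]. This lemma and the next four are proved in Appendix A.

**Lemma 1.** Let $X\subset B$ be a known compact convex set and $h$ a known continuous convex function. Let $\Psi=h+\max_ig^i$, where the finitely many $g^i$ are convex with $L$-Lipschitz gradients. From any $v_0\in X$, $k$ evaluations of the $g^i$ and their gradients at points of $X$ yield $x_k\in X$ such that

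$$\Psi(x_k)\le\Psi(u)+2L\|u-v_0\|^2/k^2\qquad\forall u\in X.\qquad\square$$

Apply this to $\phi$ on $X=\{u\in B\mid\|u-z\|\le r\}$, starting from $z\in B$. After $\lceil r\sqrt{2/a}\,\rceil$ evaluations we obtain a point of $X$ at which $\phi\le\min_X\phi+a$. We denote this point by $\operatorname{Search}(z,r,a)$.

Now fix $s_0\in[\sigma,1]$, and let $C_1\triangleq\Gamma/(1-2^{-1/p})$. Repeated searches give the restarted method of [8].

**Lemma 2.** Let $\sigma\le s\le s_0$, and let $z\in B$ satisfy $\phi(z)\le s_0$. With $O(T(s))$ evaluations of the constraints one can compute a point $z'=\operatorname{Restore}(z,s)$ of $B$ such that

$$\phi(z')\le s,\qquad\|z'-z\|\le C_1s_0^{1/p}.\qquad\square$$

Suppose next that we wish to move only a fraction $\tau$ of the way from a nearly feasible point $x$ toward a point $v$. It is then enough to restore $v$ to the much coarser level $s/\tau^2$, and to correct the resulting point.

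**Lemma 3.** Let $0<\tau\le1$, $\kappa\ge1$ and $\sigma\le s\le\tau^2s_0$. Let $x,v\in B$ with $\phi(v)\le s_0$. With $O(\kappa\,\tau^{1-2/p}T(s))$ evaluations of the constraints one can compute a point $x'=\operatorname{Move}(x,v,\tau,\kappa)$ of $B$ such that

$$\phi(x')\le(1-\tau)\phi(x)+s/\kappa^2,\qquad \|x'-(1-\tau)x-\tau v\|\le2C_1\tau s_0^{1/p}.\qquad\square$$

The $k$th step of an accelerated method has $\tau\approx2/k$, so Lemma 3 makes single steps cheap. However, the errors $s/\kappa^2$ accumulate along a sequence of moves. We shall therefore reach the $k$th iterate through one move for each nonzero binary digit of $k$.

## IV. The Algorithms

Both algorithms use the parameters

$$s\triangleq\min\{\sigma+t,\epsilon^{p+2}\},\qquad\eta\triangleq\epsilon/100,\qquad s_0\triangleq(\eta/2C_1)^p.$$

Given $v\in B$, a vector $g$ and $a>0$, let $\operatorname{Prox}(v,g,a)$ be a point, computed by Lemma 1, that minimizes over $B$, to within $\eta^2/2$, the function

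$$P(u)\triangleq a\langle g,u\rangle+\tfrac12\|u-v\|^2+\lambda\max\{0,\phi(u)\},\qquad\lambda\triangleq(2a+3)/s_0.\tag4$$

**Algorithm 1 (convex case)**

*Data:* $K=\lceil4/\sqrt\epsilon\,\rceil$, $a_k=k/2$, $A_k=k(k+1)/4$.

*Step 0:* Set $\tilde x_0=v_0=\operatorname{Search}(0,1,s_0)$ and $k=1$.

*Step 1:* Set $\tilde y_k=\operatorname{Move}(\tilde x_{k-1},v_{k-1},a_k/A_k,2)$ and $g_k=\nabla f^0(\tilde y_k)$.

*Step 2:* Set $v_k=\operatorname{Prox}(v_{k-1},g_k,a_k)$.

*Step 3:* Let $2^i$ be the largest power of 2 dividing $k$, and let $k'=k-2^i$. Set

$$\bar v=\frac{\sum_{j=k'+1}^ka_jv_j}{A_k-A_{k'}},\qquad\tilde x_k=\operatorname{Move}\big(\tilde x_{k'},\ \bar v,\ 1-A_{k'}/A_k,\ 2(i+1)\big).$$

*Step 4:* If $k=K$, return $\operatorname{Restore}(\tilde x_K,\sigma)$. Otherwise increase $k$ by one and go to Step 1. □

**Algorithm 2 (nonconvex case)**

*Data:* $K=\lceil4/\epsilon\rceil$.

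*Step 0:* Set $v_0=\operatorname{Search}(0,1,s_0)$.

*Step 1:* For $k=1,\dots,K$, set $\tilde y_k=\operatorname{Restore}(v_{k-1},s)$, $g_k=\nabla f^0(\tilde y_k)$, $v_k=\operatorname{Prox}(v_{k-1},g_k,1)$, and

$$d_k=\langle g_k,v_k-v_{k-1}\rangle+\tfrac12\|v_k-v_{k-1}\|^2.$$

*Step 2:* Choose $k$ with the largest $d_k$ and return $\operatorname{Restore}(v_{k-1},\sigma)$. □

**Lemma 4.** Suppose that Assumptions 1–3 hold, $\epsilon\le\epsilon_0$ and $\sigma\le\epsilon^{p+2}$. Each algorithm has tolerance $t$ and, in its case, returns a solution after

$$O\big(T(\sigma)+Q\,T(s)+\epsilon^{-2-p/2}\big)$$

evaluations. □

## V. Optimality of the Algorithms

Our hard problems have one constraint and $K$ blocks of variables. The cost depends only on the leading variable of each block, and it reveals block $k+1$ only after the leading variable of block $k$ has passed a threshold. The constraint ties that leading variable to a chain of $l$ further variables. These must be discovered one at a time before any point past the threshold can be feasible.

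In this section and in the lower bound proofs, $s\triangleq\sigma+t$. Take integers $K,l\ge1$, a number $\tau\in(0,1]$, and weights such that

$$\delta=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_l>0,\qquad K\sum_{i=0}^l\alpha_i^2\le1,\qquad80\,s\sum_{i=1}^l\alpha_i^{-2}\le\tau^2.\tag5$$

Let $M=K(l+1)$. Write the coordinates of $w\in\mathbb R^M$ as $w_{k,i}$, with $1\le k\le K$ and $0\le i\le l$. We order them lexicographically and also call them $w_1,\dots,w_M$. Set

$$\omega_k\triangleq w_{k,0},\qquad\xi_{k,i}\triangleq w_{k,i}/\alpha_i,\qquad\Delta_{k,i}(w)\triangleq\alpha_i(\xi_{k,i-1}-\xi_{k,i})\quad(i\ge1).$$

Let $D$ be the set of $w$ for which all the $\xi_{k,i}$ lie in $[0,1]$ and form a nonincreasing sequence. Let $D_0\subset D$ consist of the points whose $\xi_{k,i}$ are constant on each block. Both sets are convex, contain $0$, and lie in the unit ball. For $\zeta\ge0$, define

$$\chi_\zeta(w)\triangleq\frac1{10}\Big[\operatorname{dist}\big(w,D+[-\zeta,\zeta]^M\big)^2+\sum_{k=1}^K\sum_{i=1}^l\big(\Delta_{k,i}(w)-2\zeta\big)_+^2\Big].\tag6$$

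The linear map $\Delta$ has norm at most 2. Hence $\chi_\zeta$ is convex with a 1-Lipschitz gradient, and it vanishes on $D_0$. The sum in (6) creates the chains. The distance term limits their total error, as Assumption 3 requires, without revealing any new variable.

Choose $\zeta\in(0,\alpha_l\tau/2]$ so small that $\chi_0\le\chi_\zeta+\sigma$ on the unit ball. For an $n\times M$ matrix $U$ with orthonormal columns $e_1,\dots,e_M$, our constraint is

$$f^1(z)\triangleq\chi_\zeta(U^Tz)-\sigma.\tag7$$

The origin belongs to $S$, so a strictly feasible point is known in advance. With suitable costs, this construction gives the following result.

**Lemma 5.** Let $\epsilon\le\epsilon_0$ and $\sigma\le\epsilon^{p+2}$. In both cases, under Assumptions 1–3:

(i) $N(\infty)\ge c\,T(\sigma)$.

(ii) If $\sigma+t\le\epsilon^{p+2}$, then $N(t)\ge c\,Q\,T(\sigma+t)$. □

Our main result follows.

**Theorem 1.** Consider the problems satisfying Assumptions 1–3, in either the convex or the nonconvex case. If $\epsilon\le\epsilon_0$ and $T(\sigma)\ge\epsilon^{-2-p/2}$, then for every $t\in[0,\infty]$

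$$c\,[T(\sigma)+Q\,T(\sigma+t)]\le N(t)\le C\,[T(\sigma)+Q\,T(\sigma+t)].\tag8$$

In particular, $N(0)/N(\infty)$ has order $\epsilon^{-1/p}$ in the convex case and $\epsilon^{-1}$ in the nonconvex case.

*Proof:* Since $T(\sigma)\le2\sigma^{-1/2}$, the hypothesis gives $\sigma\le4\epsilon^{p+4}\le\epsilon^{p+2}$. Also

$$Q\,T(\epsilon^{p+2})\le2\epsilon^{-2-p/2}\le2T(\sigma).\tag9$$

The upper bound follows from Lemma 4 and (9). For the lower bound, $N(t)\ge N(\infty)\ge c\,T(\sigma)$ by Lemma 5(i). If $\sigma+t\le\epsilon^{p+2}$, Lemma 5(ii) supplies the second term of (8). Otherwise that term is at most $2T(\sigma)$, by (9). □

In Theorem 1, even the best method must do the work of one Phase I. When the cost is strongly convex and the multipliers are bounded, the cost helps to locate feasible points, and the gap is much larger. The next theorem is proved in Appendix B. Its upper bound is a simple relative of the linear rates in [5,9].

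**Theorem 2.** Let $0<\mu\le1/6$, $\Lambda\ge0$ and $0<\epsilon\le1/40$. Consider the problems that satisfy Assumptions 1 and 2, have a $\mu$-strongly convex cost, and have Kuhn-Tucker multipliers for $f^1,\dots,f^m$ whose sum is at most $\Lambda$. With solutions defined as in the convex case,

$$N(\infty)=O\Big(\sqrt{(1+\Lambda)/\mu}\ \log\frac1{\sigma\epsilon}\Big),$$

whereas $N(t)\ge(\sigma+t)^{-1/2}/144$ whenever $\sigma+t\le10^{-5}$. □

## VI. Conclusions

When the feasible set is thin, evaluating the cost at infeasible points is necessary for optimal efficiency. Memory, randomization, free access to the constraints outside $F$ and a feasible starting point cannot make up for it.

Formula (8) also says how much infeasibility is needed. For $p>2$, the optimal order $T(\sigma)$ is attained exactly when $t$ is at least of order $\sigma Q^{2p/(p-2)}$. A method that reaches $F$ too early and stays there loses this advantage. In particular, the algorithms of [1], when started at the feasible origin, are subject to the lower bounds for $t=0$.

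The upper bounds require convex constraints and known class constants, and they count only evaluations. The lower bounds require a high dimension. The two match when $T(\sigma)\ge\epsilon^{-2-p/2}$. This means that $\sigma$ is polynomially small in $\epsilon$ for $p>2$, and exponentially small for $p=2$. We have not determined the exact order for larger margins.

## Appendix A

**Proof of Lemma 1.** Let $a_k=k/2$, $A_k=k(k+1)/4$ and $x_0=v_0$. Define

$$y_k=\frac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\qquad x_k=\frac{A_{k-1}x_{k-1}+a_kv_k}{A_k}.\tag{A1}$$

Here $v_k$ minimizes $a_k\ell_k+\frac L2\|\cdot-v_{k-1}\|^2$ over $X$, and $\ell_k$ is obtained from $\Psi$ by linearizing each $g^i$ at $y_k$. The function $\ell_k$ is convex, and $\ell_k\le\Psi\le\ell_k+\frac L2\|\cdot-y_k\|^2$. Since $a_k^2\le A_k$,

$$\begin{aligned}A_k\Psi(x_k)&\le A_{k-1}\ell_k(x_{k-1})+a_k\ell_k(v_k)+\tfrac L2\|v_k-v_{k-1}\|^2\\&\le A_{k-1}\Psi(x_{k-1})+a_k\Psi(u)+\tfrac L2\big(\|u-v_{k-1}\|^2-\|u-v_k\|^2\big).\end{aligned}\tag{A2}$$

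The second line uses the strong convexity of the problem defining $v_k$. Summing over $k$ proves the lemma. □

**Proof of Lemma 2.** Let $s_i=\max\{2^{-i}s_0,s\}$. For $i=1,2,\dots$, until level $s$ is reached, replace $z$ by $\operatorname{Search}(z,\Gamma s_{i-1}^{1/p},s_i)$. If $\phi(z)\le s_{i-1}$, Assumption 3 shows that the search region meets $S$, so the new point has $\phi\le s_i$. Stage $i$ takes $O(s_{i-1}^{1/p-1/2})$ evaluations, and these numbers sum to $O(T(s))$. The search radii sum to at most $C_1s_0^{1/p}$. □

**Proof of Lemma 3.** Let $s'=s/\tau^2$ and $v'=\operatorname{Restore}(v,s')$. By Assumption 3, some $u\in S$ lies within $\Gamma (s')^{1/p}$ of $v'$. By convexity, $\phi((1-\tau)x+\tau u)\le(1-\tau)\phi(x)$. Hence

$$x'=\operatorname{Search}\big((1-\tau)x+\tau v',\ \tau\Gamma (s')^{1/p},\ s/\kappa^2\big)$$

satisfies the first inequality. The second follows from Lemma 2 and $\Gamma\le C_1$. The two calls take $O(\kappa T(s'))$ evaluations, and $T(s')\le\tau^{1-2/p}T(s)$. □

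**Proof of Lemma 4.** For small $\epsilon$ we have $\sigma\le s\le s_0$. Each call of Restore moves its argument by at most $\eta/2$, and every point of $F$ lies within $\eta/2$ of $S$.

(i) *The proximal step.* Let $v^+=\operatorname{Prox}(v,g,a)$ with $\|g\|\le1$. The function (4) is 1-strongly convex, so $v^+$ lies within $\eta$ of its minimizer. As $B$ has diameter 2, it follows that $P(v^+)+\frac12\|u-v^+\|^2\le P(u)+3\eta$ for $u\in B$. For $u\in S$ this reads

$$\begin{aligned}a\langle g,v^+-u\rangle&+\tfrac12\|v^+-v\|^2+\lambda\max\{0,\phi(v^+)\}\\&\le\tfrac12\|u-v\|^2-\tfrac12\|u-v^+\|^2+3\eta.\end{aligned}\tag{A3}$$

In particular $\phi(v^+)\le(2a+3)/\lambda=s_0$. Thus every $v_k$, and every convex combination of them, has $\phi\le s_0$.

By Lemma 1, a proximal step takes $O(\sqrt\lambda/\eta)=O(\sqrt{1+a}\ \epsilon^{-1-p/2})$ evaluations. In either algorithm, Step 0 and all the proximal steps together take $O(\epsilon^{-2-p/2})$ evaluations. The final restoration takes $O(T(\sigma))$.

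(ii) *Algorithm 1.* Every move has $\tau\ge2/(K+1)\ge\sqrt\epsilon/3$. So $s\le\tau^2s_0$ for small $\epsilon$, and Lemma 3 applies.

In Step 3, $k'$ is obtained from $k$ by deleting its lowest nonzero binary digit, and $\tau=1$ when $k'=0$. By induction, for $k\ge1$,

$$\phi(\tilde x_k)\le\sum_{i:\ \text{digit }i\text{ of }k\text{ is }1}\frac{s}{4(i+1)^2}<\frac s2.$$

Since $a_1/A_1=1$, it follows that $\phi(\tilde y_k)\le s/2+s/4\le\sigma+t$ for every $k$. So the method has tolerance $t$.

Step 1 has $\tau=2/(k+1)$. If $k=2^io$ with $o$ odd, Step 3 has $\tau\le2^ia_k/A_k\le2/o$. The number of evaluations in all moves is therefore at most

$$C\,T(s)\sum_{i\ge0}(i+1)\sum_{o\le K/2^i}o^{2/p-1}\le C'\,T(s)\sum_{i\ge0}(i+1)(K/2^i)^{2/p}=O(Q\,T(s)).$$

Define $x_k$ and $y_k$ from the $v_k$ by (A1), with $x_0=v_0$. In Step 3 we have $x_k=(1-\tau)x_{k'}+\tau\bar v$. Lemma 3 and induction give $\|\tilde x_k-x_k\|\le\eta$ and $\|\tilde y_k-y_k\|\le\eta$.

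Hence replacing $g_k$ by $\nabla f^0(y_k)$ in (A3) costs at most $2a_k\eta$. For $u\in S$, inequality (A2) therefore holds with $\Psi=f^0$, $L=1$ and an added error $(2a_k+3)\eta$. Summing,

$$f^0(x_K)-f^0(u)\le\frac{2+3K\eta}{A_K}+2\eta\le\frac\epsilon2+8\eta.$$

The output is feasible and lies within $3\eta/2$ of $x_K$. We may take $u$ within $\eta/2$ of a minimizer over $F$. So the cost of the output exceeds the optimum by at most $\epsilon/2+10\eta\le\epsilon$.

(iii) *Algorithm 2.* We have $\phi(\tilde y_k)\le s\le\sigma+t$, and the restorations in Step 1 take $O(K\,T(s))=O(Q\,T(s))$ evaluations.

Smoothness gives $f^0(v_k)\le f^0(v_{k-1})+d_k+2\eta$. Since $f^0$ varies by at most 2 on $B$, the chosen index has $d_k\ge-\epsilon/2-2\eta$. By (A3), for $u\in S$,

$$d_k\le\langle g_k,u-v_{k-1}\rangle+\tfrac12\|u-v_{k-1}\|^2+3\eta.$$

Let $z$ be the output, which is feasible. Given $u'\in F$, choose $u\in S$ within $\eta/2$ of $u'$. Then $u'-z$ is within $\eta$ of $u-v_{k-1}$, and $\nabla f^0(z)$ is within $\eta$ of $g_k$. These replacements change the right side by at most $5\eta$. Hence $\theta(z)\ge d_k-8\eta\ge-\epsilon$. □

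The proof of Lemma 5 needs three propositions. We write $E(w)\triangleq\sum_{k,i}(\Delta_{k,i}(w))_+^2$.

**Proposition 1.** (i) If $\|w\|\le1$, $\chi_\zeta(w)\le s$ and $|w_{k,l}|<\zeta$, then $\omega_k<\tau\delta$.

(ii) On the open set where $|w_\nu|<\zeta$ for all $\nu\ge q$, the function $\chi_\zeta$ does not depend on $w_{q+1},\dots,w_M$.

*Proof:* (i) We have $E(w)\le10\chi_0(w)\le20s$. By the Cauchy-Schwarz inequality and (5),

$$\xi_{k,0}-\xi_{k,l}=\sum_{i=1}^l\Delta_{k,i}(w)/\alpha_i\le\tau/2.$$

Also $\xi_{k,l}<\zeta/\alpha_l\le\tau/2$.

(ii) A term of the sum in (6) that involves a coordinate beyond $q$ has $\Delta_{k,i}<2\zeta$, so it vanishes. Next, replacing a tail of a point of $D$ by zeros leaves it in $D$. Hence the coordinates $w_q,\dots,w_M$ can be matched exactly by a point of $D+[-\zeta,\zeta]^M$, without restricting its earlier coordinates. The distance in (6) therefore depends only on $w_1,\dots,w_{q-1}$. □

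**Proposition 2.** Let $2K\delta^2\le1$. If $p>2$, suppose that $\rho\triangleq(80s/\tau^2)^{1/p}\le\delta$. If $p=2$, suppose that $s\le\min\{(\tau\delta)^4,10^{-6}\}$. Then $l$ and the weights can be chosen so that (5) holds and

$$\sum_{i=0}^l\alpha_i^2\le2\delta^2,\qquad l+1\ge c\,\tau^{1-2/p}T(s),$$

and so that every $z\in B$ lies within $30(\sigma+\psi_0(z))^{1/p}$ of the set

$$S_0\triangleq\{z\in B\mid U^Tz\in D_0\}\subset S.$$

In particular, (7) satisfies Assumptions 2 and 3.

*Proof:* For $p>2$, take $l=\lfloor\rho^{1-p/2}\rfloor$ and $\alpha_i=\rho/\sqrt l$ for $i\ge1$. Then $\sum_{i\ge1}\alpha_i^{-2}=l^2/\rho^2\le\rho^{-p}$. For $p=2$, take $\alpha_i=2^{-i}\delta$, and let $l$ be the largest integer with $4^l\le\tau^2\delta^2/(160s)$. This ratio is at least $s^{-1/2}/160>4$. In both cases (5) and the two displayed bounds follow directly.

Let $w\in D$, and let $\bar w\in D_0$ be obtained by raising each $\xi_{k,i}$ to $\xi_{k,0}$. We claim that

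$$\|\bar w-w\|\le2E(w)^{1/p}.\tag{A4}$$

For $p>2$, put $b_k=\xi_{k,0}-\xi_{k,l}$. Then $\|\bar w-w\|^2\le\rho^2\sum_kb_k^2$. Monotonicity gives $b_k\ge0$ and $\sum_kb_k\le1$. The Cauchy-Schwarz inequality gives $\sum_kb_k^2\le l^2E(w)/\rho^2$. Therefore

$$\|\bar w-w\|^2\le\min\{\rho^2,\ l^2E(w)\},\qquad\|\bar w-w\|^p\le\rho^{p-2}l^2E(w)\le E(w).$$

For $p=2$, the vector $y=\bar w-w$ satisfies $y_{k,0}=0$ and $\Delta_{k,i}(w)=y_{k,i}-\frac12y_{k,i-1}\ge0$. So $\sqrt{E(w)}\ge\frac12\|y\|$. This proves (A4).

Now let $\|w\|\le1$, so that $\chi_0(w)\le1/2$. Let $w'$ be the nearest point of $D$. Then $\|w-w'\|\le\sqrt{10\chi_0(w)}$, and

$$\sqrt{E(w')}\le\sqrt{E(w)}+2\|w-w'\|\le\sqrt{50\chi_0(w)}.$$

With (A4), this gives $\operatorname{dist}(w,D_0)\le18\chi_0(w)^{1/p}$.

Finally, let $z\in B$ and $w=U^Tz$, so that $\chi_0(w)\le2(\sigma+\psi_0(z))$. Replace the component $w$ of $z$ by its nearest point in $D_0$, and project the result onto $B$. The projection is a scaling, so it produces a point of $S_0$. It does not increase the distance to $z$. Since $18\sqrt2<30$, the proof is complete. □

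**Proposition 3.** Consider a family of problems indexed by $U$. Suppose that, for each $q\le M$, the reply at any $z\in B$ satisfying

$$|\langle e_\nu,z\rangle|<\zeta\quad\forall\nu\ge q\tag{A5}$$

is given by a fixed measurable function $R_q(z,e_1,\dots,e_q)$. Let $n\ge M+4M^2/\zeta^2$. Then, for any method making fewer than $M$ evaluations, there is a $U$ such that the output $\hat z$ satisfies $|\langle e_M,\hat z\rangle|<\zeta$ with probability at least $3/4$.

*Proof:* This is the argument of [16,17]. Draw $U$ uniformly and fix the random numbers of the method. Pad the run to $M-1$ evaluations, and call the output $z_M$. Consider the run in which the $q$th point $z_q$ is always answered by $R_q$, extended arbitrarily where (A5) fails. In this run $z_q$ depends only on $e_1,\dots,e_{q-1}$.

Given these vectors, each $e_\nu$ with $\nu\ge q$ is uniform on the unit sphere of their orthogonal complement. So $\langle e_\nu,z_q\rangle^2$ has mean at most $1/(n-M)$. By Markov's inequality and a union bound, with probability at least $3/4$ every $z_q$ satisfies (A5). On this event the run coincides with the true one. Average over the random numbers and choose $U$. □

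**Proof of Lemma 5.** We take $f^0(z)=\hat f(\omega)$, where $\omega=(\omega_1,\dots,\omega_K)$ consists of the leading coordinates of $U^Tz$. Each $\hat f$ below has the following property:

(P) On the set where $\omega_k<\tau\delta$ and $|\omega_j|<\tau\delta$ for all $j>k$, $\hat f$ does not depend on $\omega_{k+1},\dots,\omega_K$.

This property makes Proposition 3 applicable. Indeed, let $z$ satisfy (A5), and let coordinate $q$ lie in block $k$. By Proposition 1(ii), the value and gradient of the constraint are determined by $z$ and $e_1,\dots,e_q$. If $\psi(z)>t$, nothing more is revealed. If $\psi(z)\le t$, Proposition 1(i) gives $\omega_k<\tau\delta$, and (A5) gives $|\omega_j|<\zeta\le\tau\delta$ for $j>k$. By (P), the value and gradient of the cost are then also determined by $z$ and $e_1,\dots,e_q$.

Consequently, for some $U$, a method with fewer than $M$ evaluations returns, with probability at least $3/4$, a point that is infeasible or has $\omega_K<\tau\delta$. If no feasible point with $\omega_K<\tau\delta$ is a solution, then

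$$N(t)\ge K(l+1)\ge c\,K\tau^{1-2/p}T(s).\tag{A6}$$

In each construction below, $\tau\ge c\sqrt\epsilon$, $\delta\ge c\sqrt\epsilon$, $\tau\delta\ge c\,\epsilon^{3/4}$ and $s\le\epsilon^{p+2}$. Hence the hypotheses of Proposition 2 hold for small $\epsilon$.

(a) *The convex case of* (ii). Let $\tau=1/(8K)$, $\delta=(2K)^{-1/2}$ and $\beta=\tau\delta$. Define the smoothed maximum

$$\hat f(\omega)=\max\Big\{-\beta\sum_{k=1}^K\pi_k(\omega_k+4k\beta)-\tfrac12\beta^2\|\pi\|^2\ \Big|\ \pi\ge0,\ \sum_k\pi_k=1\Big\}.$$

This function is convex and $\beta$-Lipschitz, and its gradient is 1-Lipschitz. On the set in (P), moving mass from $\pi_j$ to $\pi_k$, where $j>k$, increases the maximand at the rate

$$\beta\big(\omega_j-\omega_k+4(j-k)\beta\big)-\beta^2(\pi_k-\pi_j)>2\beta^2-\beta^2>0.$$

So the maximizer is supported on $1,\dots,k$, and (P) holds.

If $\omega_K<\beta$, the choice $\pi_K=1$ gives $\hat f>-\beta^2(4K+3/2)$. On the other hand, $S_0$ contains a point with all $\omega_k=\delta=8K\beta$, at which $\hat f\le-\beta^2(8K+4)$. The difference exceeds $4K\beta^2=1/(32K^2)$. Take $K=\lfloor(32\epsilon)^{-1/2}\rfloor$. Then (A6) gives $N(t)\ge c\,\epsilon^{-1/p}T(s)$.

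(b) *Part* (i). Use construction (a) with $K=1$ and $s=\sigma$. The cost is affine and is determined by $e_1$, so Proposition 3 applies even when $t=\infty$. A feasible point with $\omega_1<\tau\delta$ has a cost gap $\gamma>1/32$. Moving a fraction $\gamma/4$ of the way toward an optimal point shows that $\theta\le-\gamma^2/8$ there. For small $\epsilon$ it is a solution in neither sense. Hence $N(\infty)\ge c\,T(\sigma)$.

(c) *The nonconvex case of* (ii). Fix nonnegative, nondecreasing $C^2$ functions $G$ and $H$ on $\mathbb R$, bounded together with their first two derivatives. Require that $G=0$ on $(-\infty,1/4]$, $G=1$ on $[1/2,\infty)$, and $H'=1$ on $[0,1]$. With $\omega_0\triangleq\delta$, let

$$\hat f(\omega)=-b\,\delta^2\sum_{k=1}^KG(\omega_{k-1}/\delta)\,H(\omega_k/\delta).$$

The Hessian is tridiagonal with entries $O(b)$, and the gradient has entries $O(b\delta)$. So there is an absolute constant $b\in(0,1]$ for which Assumption 1 holds whenever $K\delta^2\le1$. Take

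$$\tau=\tfrac14,\qquad K=\lfloor b^4/(2048\epsilon)\rfloor,\qquad\delta^2=b^2/(32K).$$

Property (P) holds, and every point of $D$ has norm at most $b/4$.

First let $z\in S_0$. Let $\xi_1\ge\dots\ge\xi_K$ be the block values of $w=U^Tz$, and suppose that $\xi_K<1/2$. Let $k$ be the first index with $\xi_k<1/2$. Then $\partial\hat f/\partial\omega_j\le-b\delta$ for all $j\le k$. Let $w'\in D_0$ be obtained by raising blocks $1,\dots,k$ to the value 1, and put

$$\Sigma\triangleq\delta^2\sum_{j\le k}(1-\xi_j)\ge\delta^2/2.$$

We have

$$\langle\nabla f^0(z),U(w'-w)\rangle\le-b\Sigma,\qquad\|w'-w\|^2\le2\Sigma,\qquad\|w'\|^2-\|w\|^2\le4\Sigma.$$

Let $z'=z+\frac b4U(w'-w)$, so that $\|z'\|^2\le1+b\Sigma$. Its projection onto $B$ is a point $u=\varrho z'\in S_0$ with $0\le1-\varrho\le b\Sigma/2$ and $\|u-z\|\le\|z'-z\|$. Since $\nabla f^0(z)$ lies in the range of $U$, we have $|\langle\nabla f^0(z),z'\rangle|\le b/4$. Using $u$ in (2),

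$$\theta(z)\le-\frac{b^2\Sigma}4+\frac{b^2\Sigma}8+\frac{b^2\Sigma}{16}\le-\frac{b^4}{1024K}\le-2\epsilon.$$

Now let $\hat z\in F$ have $\omega_K<\delta/4$. By Proposition 2, it lies within $30\sigma^{1/p}\le30\epsilon^{1+2/p}$ of some $z\in S_0$. For small $\epsilon$, this $z$ has $\xi_K<1/2$. The function $\theta$ is 5-Lipschitz on $B$, so

$$\theta(\hat z)\le-2\epsilon+150\,\epsilon^{1+2/p}<-\epsilon.$$

Thus $\hat z$ is not a solution, and (A6) gives $N(t)\ge c\,\epsilon^{-1}T(s)$. □

## Appendix B

Here we prove Theorem 2. Let $f^*$ be the optimal value.

*The upper bound.* Let $\Psi=f^0+(\Lambda+1)\psi_0$. The multiplier bound gives $f^0+\Lambda\psi_0\ge f^*$ on $B$. Hence $\min_B\Psi=f^*$, and

$$\Psi-f^*\ge\max\{\psi_0,\ f^0-f^*\}\quad\text{on }B.$$

The function $\Psi$ is $\mu$-strongly convex and has the form required in Lemma 1, with $L=\Lambda+2$. One run of $\lceil\sqrt{8L/\mu}\,\rceil$ evaluations brings $\Psi-f^*$ to at most 1, and each further run halves it.

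Put $\tau=\min\{\sigma,\epsilon/3\}$. After $O(\log(1/\sigma\epsilon))$ runs we have a point $z$ with $\Psi(z)-f^*\le\tau\sigma/2$. For $u\in S$, the point $(1-\tau)z+\tau u$ lies within $2\tau$ of $z$ and has $\psi\le-\tau\sigma/2$. Therefore $\operatorname{Search}(z,2\tau,\tau\sigma/2)$ is feasible. This search takes at most four evaluations, and the cost of its result is at most $f^*+\tau\sigma/2+2\tau\le f^*+\epsilon$.

*The lower bound.* Use the constraint (7) with $s=\sigma+t$ and

$$K=1,\qquad\tau=\tfrac14,\qquad\delta=\tfrac34,\qquad l=\lfloor(20480\,s)^{-1/2}\rfloor,\qquad\alpha_i=\frac1{4\sqrt l}\quad(i\ge1).$$

These values satisfy (5). Let $\bar e=(e_2+\dots+e_{l+1})/\sqrt l$, and take the cost

$$f^0(z)=\tfrac1{12}\Big[\|z-e_1\|^2+\big(\langle e_1-\bar e,z\rangle-\tfrac14\big)_+^2\Big].$$

It is $\frac16$-strongly convex, and its gradient is $\frac12$-Lipschitz. Its unconstrained minimizer is $z^*=\frac34e_1+\frac14\bar e$, which belongs to $S$. So the problem is in the class, with multiplier zero.

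Suppose that $z\in B$, $\psi(z)\le t$ and $|\langle e_M,z\rangle|<\zeta$. Proposition 1(i) gives $\langle e_1,z\rangle<3/16$. Since points of $D$ have nonnegative coordinates,

$$\langle\bar e,z\rangle\ge-\operatorname{dist}(U^Tz,D)\ge-\sqrt{20s}\ge-1/32.$$

Hence $f^0$ coincides with $\frac1{12}\|\cdot-e_1\|^2$ near $z$. Together with Proposition 1(ii), this shows that Proposition 3 applies. Moreover, every such $z$ satisfies

$$f^0(z)-f^*\ge\tfrac1{12}\|z-z^*\|^2>\tfrac1{12}\big(\tfrac9{16}\big)^2>\tfrac1{40},$$

so it is not a solution. Consequently $N(t)\ge l+1\ge s^{-1/2}/144$. □

## REFERENCES

[1] E. Polak, R. Trahan and D. Q. Mayne, "Combined Phase I, Phase II Methods of Feasible Directions," Memorandum UCB/ERL M77/39, University of California, Berkeley, 1977.

[2] O. Pironneau and E. Polak, "Rate of Convergence of a Class of Methods of Feasible Directions," SIAM J. Numer. Anal., Vol. 10, 1973.

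[3] E. Polak and L. He, "Unified Steerable Phase I-Phase II Method of Feasible Directions for Semi-Infinite Optimization," J. Optim. Theory Appl., Vol. 69, 1991.

[4] D. Li and J. Milz, "A Feasible-Direction-Type Method for Nonconvex Optimization with Infeasible Starts," arXiv:2610.38842, 2026.

[5] Z. Zhang and G. Lan, "Solving Convex Smooth Function Constrained Optimization Is Almost As Easy As Unconstrained Optimization," arXiv:2210.05807, 2022.

[6] Q. Deng, G. Lan and Z. Lin, "Uniformly Optimal and Parameter-free First-order Methods for Convex and Function-constrained Optimization," arXiv:2412.06319, 2024.

[7] B. T. Polyak, "A General Method of Solving Extremum Problems," Soviet Math. Doklady, Vol. 8, 1967.

[8] A. S. Nemirovskii and Yu. E. Nesterov, "Optimal Methods of Smooth Convex Minimization," USSR Comput. Math. Math. Phys., Vol. 25, 1985.

[9] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

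[10] P. Tseng, "On Accelerated Proximal Gradient Methods for Convex-Concave Optimization," manuscript, University of Washington, 2008.

[11] M. Schmidt, N. Le Roux and F. Bach, "Convergence Rates of Inexact Proximal-Gradient Methods for Convex Optimization," Advances in Neural Information Processing Systems, 2011.

[12] M. Mahdavi, T. Yang, R. Jin, S. Zhu and J. Yi, "Stochastic Gradient Descent with Only One Projection," Advances in Neural Information Processing Systems, 2012.

[13] T. Yang, Q. Lin and L. Zhang, "A Richer Theory of Convex Constrained Optimization with Reduced Projections and Improved Rates," Proc. ICML, 2017.

[14] J. L. Bentley and J. B. Saxe, "Decomposable Searching Problems I: Static-to-Dynamic Transformation," J. Algorithms, Vol. 1, 1980.

[15] C. Guzmán and A. Nemirovski, "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization," J. Complexity, Vol. 31, 2015.

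[16] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower Bounds for Finding Stationary Points I," Mathematical Programming, Vol. 184, 2020.

[17] B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," Advances in Neural Information Processing Systems, 2016.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal Algorithms for Smooth and Strongly Convex Distributed Optimization in Networks," Proc. ICML, 2017.

[19] A. Salim, L. Condat, D. Kovalev and P. Richtárik, "An Optimal Algorithm for Strongly Convex Minimization under Affine Constraints," Proc. AISTATS, 2022.
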